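# Higher-order criticism for structured multi-stream change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quickest detection of a change that affects an unknown subset of $N$ independent data streams, when the subset belongs to a given but otherwise arbitrary family. We determine the minimax detection delay, including its leading constant. It is the time $\Delta^*$ at which a deterministic functional of the overlaps within the family reaches the average run length. The distributions enter only through their Rényi divergences of orders in $(1,2]$. The delay is attained by a statistic that counts configurations of small P-values, which we call higher-order criticism, and the best worst-case detection probability jumps from zero to one at $\Delta^*$. We assume that the pre- and post-change distributions are known, come from a fixed finite list, and have a finite Rényi divergence of some order above one. We also assume that $\Delta^*$ is small relative to the run length and large relative to $\log\log N$ (of order at least $\log N$ if a divergence of order two is infinite). For streams arranged in groups we evaluate the constant explicitly and find a new phase for every integer $d\ge2$.

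*MSC2020:* 62L10, 60C05. *Keywords:* Higher criticism, change-point detection, multi-stream, combinatorial testing, expectation thresholds.

## 1. Introduction

A fault in a large monitored system usually affects few of its data streams, and these are seldom an arbitrary subset. They may be a few machines in each of a few racks, or links that form a pattern in a network. The basic question is how soon such a change can be detected at a prescribed average run length (ARL) to false alarm, and how the answer depends on the structure.

Without structure, the answer is known for normal mean shifts. Chan [7] expressed the optimal delay through an extension of the Ingster–Donoho–Jin detection boundary [10, 16]. Gong, Kipnis and Xie [14] proposed to monitor the higher criticism (HC) of P-values from individual streams, and analyzed it in a heteroscedastic normal model over a horizon $o(\log N)$. Their open challenges include long run lengths, the optimal delay over all procedures, and other sparse models.

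In this paper we determine the optimal delay for every structure, with general fixed distributions and no upper limit on the ARL. Under the assumptions summarized in the abstract, stated as (A1) and (A2) below, our contributions are as follows.

- We define a number $\Delta^*$ from the family of possible affected sets, the ARL and the Rényi divergences. We prove that no procedure detects all admissible changes before $(1-\varepsilon)\Delta^*$ with non-vanishing probability.
- We construct a procedure, based on individual P-values and one further observation per stream, that detects each admissible change by $(1+\varepsilon)\Delta^*$ with probability tending to one. It need not be computationally efficient.
- We evaluate $\Delta^*$ for small affected sets, for unstructured sparsity, and for grouped streams. In the last case, every procedure that ignores the stream labels, including HC, can be strictly suboptimal.

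We know of no earlier result that gives the sharp constant for arbitrary families as $N\to\infty$. For fixed $N$, the theory goes back to Lorden [21], and Fellouris and Sokolov [13] treat general classes of subsets. Unstructured high-dimensional changes are studied in [7, 8, 15, 26], and offline sparse mixtures with general distributions in [6, 18]. Offline testing against a general family was formulated in [1, 2], where the upper and lower bounds do not match in general. Sharp constants are known for particular families, such as submatrices [4] and communities [3]. Elimelech and Huleihel [12] treat arbitrary planted subgraphs, with bounds that match up to constant or small polynomial factors in several regimes.

Section 2 presents the procedure and Section 3 the main results. Section 4 works out examples. Section 5 proves the main results, and Section 6 discusses limitations. The calculations for the examples are in the Appendix.

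## 2. Method

### 2.1. Setup

The observations $X_{n,t}$, $1\le n\le N$, $t\ge1$, are independent. Let $\mathcal I$ be a nonempty family of nonempty subsets of $\{1,\dots,N\}$. Under $\mathbb P_\infty$, $X_{n,t}\sim F_n^0$ for all $n$ and $t$. Under $\mathbb P_{\tau,I}$, where $\tau\ge1$ and $I\in\mathcal I$,
$$
X_{n,t}\sim\begin{cases}F_n^1,& n\in I,\ t\ge\tau,\\ F_n^0,&\text{otherwise.}\end{cases}
$$
We assume $F_n^1\ll F_n^0$ and $F_n^1\ne F_n^0$. Following Pollak [24], the minimax expected detection delay at ARL $\gamma>1$ is
$$
\mathrm{EDD}^*=\inf_{T:\,\mathbb E_\infty T\ge\gamma}\ \max_{I\in\mathcal I}\ \sup_{\tau}\ \mathbb E_{\tau,I}[T-\tau+1\mid T\ge\tau],
$$
where $T$ ranges over stopping times.

### 2.2. Testing in individual streams

Fix a window length $k$. For $t>k$, let
$$
\Lambda_{n,t}=\prod_{s=t-k}^{t-1}\frac{dF_n^1}{dF_n^0}(X_{n,s}).
$$
Its P-value $\pi_{n,t}$ is the null probability of a value at least as large. The current observation is kept aside. With $B_n=\{dF_n^1/dF_n^0>1\}$, put
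$$
\xi_{n,t}=\frac{\mathbf 1\{X_{n,t}\in B_n\}-F_n^0(B_n)}{F_n^1(B_n)-F_n^0(B_n)},\qquad R=\max_n\frac1{F_n^1(B_n)-F_n^0(B_n)}.
$$
Thus $\xi_{n,t}$ has mean $0$ under $F^0_n$ and mean $1$ under $F^1_n$, and it lies within $R$ of its mean.

### 2.3. Detection using higher-order criticism

For each nonempty $U\subseteq\{1,\dots,N\}$, let $f_U$ be a bounded nonnegative function of $\pi_{U,t}=(\pi_{n,t})_{n\in U}$. The *higher-order criticism* with these weights is
$$
\mathrm{HOC}_t=2^{-N}\sum_{\eta\in\{-1,1\}^N}\Big(\sum_{U\neq\emptyset} f_U(\pi_{U,t})\prod_{n\in U}(\xi_{n,t}+2R\eta_n)\Big)^2,
$$
and the procedure stops at
$$
T_{\mathrm{HOC}}=\inf\{t>k:\mathrm{HOC}_t\ge1\}.\tag{1}
$$
Suppose that only singletons are used, with $f_{\{n\}}=\mathbf 1\{\pi_{n,t}\le q\}/\sqrt{Nq}$. Then
$$
\mathrm{HOC}_t=\Big(\frac{\sum_n\mathbf 1\{\pi_{n,t}\le q\}\,\xi_{n,t}}{\sqrt{Nq}}\Big)^2+4R^2\,\frac{\#\{n:\pi_{n,t}\le q\}}{Nq}.
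$$
The first term is a squared standardized count of small P-values, as in HC, with the centering supplied by $\xi_{n,t}$. Larger sets $U$ count configurations of small P-values. The average over signs prevents the unaffected streams from cancelling the evidence in the affected ones. The optimal weights are given in (9).

## 3. Asymptotic detection performance

### 3.1. Problem formulation

We let $N\to\infty$, with $\mathcal I$ and $\gamma$ depending on $N$. Write
$$
D_{n,\alpha}=\frac1{\alpha-1}\log\int\Big(\frac{dF_n^1}{dF_n^0}\Big)^\alpha dF_n^0,\qquad \alpha>1,
$$
for the Rényi divergence, and $D_{n,1}$ for the Kullback–Leibler divergence of $F_n^1$ from $F_n^0$.

**(A1)** The pairs $(F_n^0,F_n^1)$ belong to a finite list that does not depend on $N$. Each pair has a finite Rényi divergence of some order $\alpha>1$.

Then $D_{n,\alpha}\downarrow D_{n,1}$ as $\alpha\downarrow1$. Let $\underline D>0$ be the smallest Kullback–Leibler divergence in the list.

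### 3.2. The overlap functional

For real $k>0$ and $y\ge0$, define
$$
\varphi_n(k,y)=\inf_{1<\alpha\le2}\{kD_{n,\alpha}+\lambda_\alpha y\},\qquad\lambda_\alpha=\frac{2-\alpha}{\alpha-1}.
$$
Informally, $e^{\varphi_n(k,y)}$ is the second moment of the likelihood ratio of $k$ observations, after removing an upper tail of post-change probability $e^{-y}$. For a change from $\mathcal N(0,1)$ to $\mathcal N(\mu,1)$,
$$
\varphi_n(k,y)=k\mu^2-\big(\sqrt{k\mu^2/2}-\sqrt y\big)_+^2 .
$$
Write $\varphi_n(z)=\varphi_n(1,z)$, so that $\varphi_n(k,y)=k\varphi_n(y/k)$. The function $\varphi_n$ is finite, concave, nondecreasing and continuous on $[0,\infty)$. It satisfies $\varphi_n(0)=D_{n,1}$ and $\varphi_n\le D_{n,2}$. Moreover,
$$
\varphi_n(k_2,y)\ge\varphi_n(k_1,y)+(k_2-k_1)\underline D,\qquad k_2\ge k_1.\tag{2}
$$

A *budget* on $I$ assigns a number $\ell(V)\in[0,\infty]$ to each nonempty $V\subseteq I$, subject to the Bonferroni condition
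$$
\sum_{\emptyset\ne V\subseteq I}e^{-\ell(V)}\le1.\tag{3}
$$
We call $\omega=(I,\ell)$, with $I\in\mathcal I$, a *budgeted set*. A vector $y\in[0,\log N]^N$ is *affordable* for $\omega$ if its support lies in $I$ and
$$
\sum_{n\in V}y_n\le\ell(V)\quad\text{for every nonempty }V\subseteq\operatorname{supp}(y).
$$
The set $\mathcal Y(\omega)$ of affordable vectors contains $0$ and is closed under decreasing coordinates. For $\omega=(I,\ell)$ and $\omega'=(I',\ell')$, put
$$
K_k(\omega,\omega')=\sup_{y\in\mathcal Y(\omega)\cap\mathcal Y(\omega')}\exp\Big\{\sum_{n\in I\cap I'}\varphi_n(k,y_n)\Big\}.
$$
Finally, define
$$
M_k=\inf_\Pi\ \mathbb E\,K_k(\omega,\omega'),\qquad \Delta^*=\inf\{k>0:M_k\ge\gamma\}.\tag{4}
$$
Here $\Pi$ ranges over finitely supported distributions on budgeted sets, and $\omega,\omega'$ are independent with law $\Pi$. The function $M_k$ is nondecreasing and at least $e^{k\underline D}/|\mathcal I|$, so $\Delta^*<\infty$. Formula (4) involves no average over the data.

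### 3.3. Asymptotic detection delay

We work in the following regime.

**(A2)** $\Delta^*/\log\log N\to\infty$ and $\gamma/\Delta^*\to\infty$. If some pair in the list has an infinite divergence of order two, then also $\liminf\Delta^*/\log N>0$.

The first result applies to all procedures, whether or not they use P-values.

**Theorem 3.1.** *Assume (A1) and (A2), and fix $\varepsilon\in(0,1)$. For any sequence of stopping times with $\mathbb E_\infty T\ge\gamma$, there are $\tau=\tau_N$ and $I=I_N\in\mathcal I$ such that*
$$
\mathbb P_{\tau,I}\big(T-\tau+1\le(1-\varepsilon)\Delta^*\mid T\ge\tau\big)\to0.
$$

The second shows that higher-order criticism attains this bound. Let $\mathcal F_t$ be generated by the observations up to time $t$.

**Theorem 3.2.** *Assume (A1) and (A2), and fix $\varepsilon\in(0,1)$. There are a constant $c_0>0$, windows $k$ and weights $(f_U)$ such that, for large $N$, the procedure (1) satisfies*
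$$
\mathbb P_\infty(T_{\mathrm{HOC}}\le t)\le t\,e^{-c_0\Delta^*}/\gamma\quad(t\geq 0),\qquad \mathbb E_\infty T_{\mathrm{HOC}}\ge\gamma .
$$
*Moreover, uniformly over $\tau$, $I\in\mathcal I$ and the pre-change observations,*
$$
\mathbb P_{\tau,I}\big(T_{\mathrm{HOC}}-\tau+1\le(1+\varepsilon)\Delta^*\mid\mathcal F_{\tau-1}\big)\to1,
$$
*and $\mathbb E_{\tau,I}[(T_{\mathrm{HOC}}-\tau+1)_+\mid\mathcal F_{\tau-1}]\le(1+\varepsilon)\Delta^*$ for large $N$.*

Since $\varepsilon$ is arbitrary, the two theorems give the following.

**Corollary 3.3.** *Under (A1) and (A2),*
$$
\mathrm{EDD}^*=(1+o(1))\,\Delta^*.
$$
*The same holds for Lorden's criterion [21], which takes the worst case over the pre-change observations.*

### 3.4. Discussions

**3.4.1. Information-theoretic delay and phase transition.** The passage from impossible to reliable detection at a deterministic delay is a central theme of [14]. Theorems 3.1 and 3.2 show that, in the minimax sense, it occurs for every family in the regime (A2). No symmetry is needed. The factor $e^{-c_0\Delta^*}$ also allows the procedures for any fixed number of families to run in parallel, each keeping its own delay.

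**3.4.2. Relation to previous results.** For identical streams, the overlap bound of [1, 2] uses $\mathbb E e^{kD_2|I\cap I'|}$. It misses the constant already in the very sparse unstructured problem. The usual repair is to truncate the likelihood ratio [16], in structured problems by bounding statistics of subsets of the affected set [3, 4]. Budgets formalize this device, and Theorem 3.1 follows that tradition.

The main new assertion is the converse: whenever no budget certifies that detection is impossible, detection is possible slightly later. Its proof uses the theorem of Park and Pham [23], conjectured by Kahn and Kalai [17]. Expectation thresholds were connected to the recovery of planted subgraphs in [22].

**3.4.3. Dependence on the distributions.** Suppose a second system of streams has divergences $D'_{n,\alpha}\ge\kappa D_{n,\alpha}$ for some $\kappa>0$, all $n$ and all $\alpha\in(1,2]$. Then $\varphi_n'(k,y)\ge\varphi_n(\kappa k,y)$, so its value of $\Delta^*$ is at most $1/\kappa$ times that of the first. This holds for every family and ARL. Divergences of other orders play no role.

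## 4. Examples

In this section all streams share one pair of distributions satisfying (A1), and we drop the index $n$.

### 4.1. Small affected sets

Let $t^*$ solve $\min_\Pi\mathbb E e^{t^*|I\cap I'|}=\gamma$, where $I,I'$ are independent with law $\Pi$ on $\mathcal I$.

**Proposition 4.1.** *If $t^*\to\infty$ and $\max_{I\in\mathcal I}|I|\le e^{o(t^*)}\log\gamma$, then $\Delta^*\sim t^*/D_1$.*

For instance, if all sets have size $s$ and $s\log N=o(\log\gamma)$, then $t^*\sim s^{-1}\log\gamma$. We recover Lorden's formula $\mathrm{EDD}^*\sim\log\gamma/(sD_1)$.

### 4.2. Unstructured and grouped sparsity

**Theorem 4.2.** *Suppose $\log\gamma=N^{\zeta+o(1)}$ with $\zeta\ge0$, and $\gamma/\log N\to\infty$. In each of the following cases, if $c^*>0$, then $\mathrm{EDD}^*\sim\Delta^*\sim c^*\log N$.*

*(a) The family consists of all sets of size $s=N^{1-\beta+o(1)}$, where $0<\beta<1-\zeta$, and*
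$$
c^*=\sup_{1<\alpha\le2}\frac{\alpha\beta-(1-\zeta)}{(\alpha-1)D_\alpha}.
$$

*(b) The streams form $N_1$ groups of size $N_2$, and a change affects $s_2$ streams in each of $s_1$ groups. Here $N_i=N^{a_i+o(1)}$ and $s_i=N^{b_i+o(1)}$, with $\zeta<b_1<a_1$ and $0<b_2<a_2$. The constant is $c^*=\inf_{d\in\{1,2,\dots\}}c_d$, where*
$$
c_d=\sup_{1<\alpha\le2}\frac{x_d-\frac{\alpha}{\alpha-1}y_d}{D_\alpha},\qquad x_d=a_2+\frac{a_1-\zeta}d,\quad y_d=b_2+\frac{b_1-\zeta}d.
$$

*Quotients with $D_\alpha=\infty$ are read as zero.*

For a normal mean shift, $D_\alpha=\alpha\mu^2/2$ and (a) is Chan's constant [7]. For a change from $\mathcal N(0,1)$ to $\mathcal N(\mu,\sigma^2)$,
$$
D_\alpha=\frac{\alpha\mu^2}{2v_\alpha}-\log\sigma-\frac{\log v_\alpha}{2(\alpha-1)},\qquad v_\alpha=\alpha-(\alpha-1)\sigma^2,
$$
with $D_\alpha=\infty$ if $v_\alpha\le0$. When $\zeta=0$ and $\mu\neq0$, the first term alone gives $2\mu^{-2}\rho^*(\beta,\sigma)$, where $\rho^*$ is the boundary of [5] used in [14]. The remaining terms are the information in the change of variance, which matters to first order when $\mu$ is fixed.

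In (b), $c_d$ corresponds to counting $d$-tuples of small P-values within a group. A procedure that is invariant under relabeling the streams performs equally on all sets of size $s_1s_2$. By (a), its delay is at least $(c_1+o(1))\log N$. Related offline models with blocks or rows appear in [11, 19].

Every $d_0\ge2$ is the unique minimizer for some parameters. Take a normal mean shift with
$$
\zeta=0,\qquad a_1=a_2=\tfrac12,\qquad b_1=\tfrac15,\qquad b_2=\tfrac2{25}-\tfrac3{25d_0}.
$$
Then $\mu^2c_d/2=\sup_\alpha\{x_d/\alpha-y_d/(\alpha-1)\}$. At $\alpha=5/3$ the expression in braces equals $3/10-3b_2/2$ for every $d$. This $\alpha$ is the maximizer exactly when $y_d/x_d=4/25$, that is, when $d=d_0$. For $d_0=2$ the values are as follows.

| $d$ | 1 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|
| $\mu^2c_d/2$ | 0.282 | **0.270** | 0.273 | 0.320 |

## 5. Proofs

Section 5.1 recalls expectation thresholds. Section 5.2 reduces the power of $\mathrm{HOC}_t$ to a question about the affected streams alone. Section 5.3 describes individual P-values, and Section 5.4 proves the main results.

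For a single window we omit the index $t$. We write $\mathbb P_0$ for its null law, $\mathbb P_I$ for its law when the streams in $I$ are affected throughout, and $\mathbb P_1$ for the law of one affected stream.

### 5.1. Expectation thresholds

Give each element $x$ of a finite set a weight $w_x\in(0,1]$. The weight of a subset is the product of the weights of its elements. Let $\mathcal H$ be a family of nonempty subsets, called edges. A family $\mathcal U$ *covers* $\mathcal H$ if every edge contains a member of $\mathcal U$. We call $\mathcal H$ *small* if it has a cover of total weight at most $1/2$.

**Theorem 5.1** (Park and Pham [23]). *There is a universal constant $C_0$ with the following property. Suppose all weights equal $p$, all edges have size at most $r$, where $r\ge2$, and $\mathcal H$ is not small. Then a set that includes each element independently with probability $\min\{1,C_0p\log r\}$ contains an edge with probability at least $1/2$.*

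We need unequal weights. This extension is known (see [25]), and we include the reduction.

**Corollary 5.2.** *Let the weights be arbitrary, let $\mathcal H$ be as above, and let $j\ge1$ be an integer. A set that includes each $x$ independently with probability $\min\{1,2C_0jw_x\log r\}$ contains an edge with probability at least $1-2^{-j}$.*

*Proof.* Let $p=\min_xw_x$. Replace $x$ by $m_x=\lceil w_x/p\rceil\le2w_x/p$ copies of weight $p$. Replace each edge by all sets obtained by choosing one copy of each of its elements.

Suppose the new family has a cover $\mathcal U'$ of weight at most $1/2$. Pick one copy of each $x$ uniformly and independently. The members of $\mathcal U'$ made of picked copies project to a cover of $\mathcal H$. Since $w_x/m_x\le p$, its expected weight is at most $1/2$, a contradiction.

So the new family is not small. Apply Theorem 5.1 to it, take the union of $j$ independent samples, and project. $\square$

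### 5.2. Removing the unaffected streams

**Lemma 5.3.** *Let $F$ be a real multilinear polynomial in $N$ variables. Let $\xi_1,\dots,\xi_N$ be independent, with $\mathbb E\xi_n=y_n$ and $|\xi_n-y_n|\le R$. Put $G=\mathbb E_\eta F(\xi+2R\eta)^2$, where $\eta$ is uniform on $\{-1,1\}^N$. If $F(y)\ne0$, then $\mathbb E[1/G]\le1/F(y)^2$.*

*Proof.* First let $u$ have mean zero and $|u|\le r$. Set $B=(1-u)^2+u^2$. Then $B\{(1+u)^2+u^2\}=1+4u^4\ge1$ and $1\le\mathbb EB\le1+2r^2$. By Jensen's inequality,
$$
\mathbb E\frac1{(1+u)^2+4r^2}\le\mathbb E\frac{B}{1+3r^2B}\le\frac{\mathbb EB}{1+3r^2\,\mathbb EB}\le1.\tag{5}
$$
Now let $Z_n=\xi_n+2R\eta_n$ and
$$
G_j=\mathbb E_\eta F(y_1,\dots,y_j,Z_{j+1},\dots,Z_N)^2,
$$
so that $G_0=G$ and $G_N=F(y)^2>0$. Fix $\xi_{j+1},\dots,\xi_N$ and suppose $G_j>0$. By multilinearity,
$$
F(y_1,\dots,y_{j-1},Z_j,\dots,Z_N)=P+(Z_j-y_j)Q,
$$
where $P$ and $Q$ are functions of $\eta_{j+1},\dots,\eta_N$. In $L^2(\eta)$ we have $\|P\|^2=G_j$. Put $b=\langle P,Q\rangle/\|P\|^2$. Projecting onto $P$ gives
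$$
G_{j-1}=\|P+(\xi_j-y_j)Q\|^2+4R^2\|Q\|^2\ge G_j\big\{(1+b(\xi_j-y_j))^2+4R^2b^2\big\}>0.
$$
By (5) with $r=R|b|$, the conditional expectation of $1/G_{j-1}$ is at most $1/G_j$. Downward induction on $j$ completes the proof. $\square$

**Corollary 5.4.** *For $t>k$,*
$$
\mathbb P_\infty(\mathrm{HOC}_t\ge1)\le\sum_{U\neq\emptyset}(5R^2)^{|U|}\,\mathbb E_0f_U^2 .
$$
*For $t\ge\tau+k$ and $x>0$,*
$$
\mathbb P_{\tau,I}(\mathrm{HOC}_t<1)\le\mathbb P_I\Big(\sum_{\emptyset\neq U\subseteq I}f_U<x\Big)+x^{-2}.
$$

*Proof.* Condition on the P-values, which are independent of $(\xi_{n,t})_n$. Under the null, the variables $\xi_{n,t}+2R\eta_n$ are independent and centered, with variances at most $5R^2$. Orthogonality and Markov's inequality give the first bound.

For the second, apply Lemma 5.3 with $y=\mathbf 1_I$, for which $F(y)=\sum_{\emptyset\ne U\subseteq I}f_U$. Then apply Markov's inequality to $1/\mathrm{HOC}_t$. $\square$

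### 5.3. Large-deviation properties of the P-values

**Lemma 5.5.** *Fix a pair of distributions as in (A1), a number $c>0$, and an interval $\mathcal R\subseteq[0,\infty)$ containing $0$ on which $\varphi$ is bounded. Put*
$$
q(z)=\exp\{-k(\varphi(z)+2z-c)\}.
$$
*There is a finite set $\mathcal Z\subset[0,\infty)$, containing $0$ and independent of $k$, such that:*

*(a) for every $y\in\mathcal R$, some $z\in\mathcal Z$ satisfies $z\le y$ and $\varphi(z)\ge\varphi(y)-2c$;*

*(b) $\mathbb P_1(\pi\le q(0))\to1$ as $k\to\infty$;*

*(c) $\liminf_k k^{-1}\log\mathbb P_1(\pi\le q(z))>-z$ for every $z\in\mathcal Z\setminus\{0\}$.*

*Proof.* Part (b) follows from $\pi\le1/\Lambda$ and the law of large numbers.

Let $H(x)=\sup_{\theta\ge0}\{\theta x-\theta D_{1+\theta}\}$. Chernoff's bound and Cramér's theorem [9, Section 2.2] give
$$
\mathbb P_1(\log\Lambda\ge kx)\le e^{-kH(x)},\qquad k^{-1}\log\mathbb P_1(\log\Lambda\ge kx)\to-H(x).
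$$
By Legendre duality, $\sup_x\{\theta x-H(x)\}=\theta D_{1+\theta}$ for $\theta>0$. Since $H(D_1)=0$, the constraint $H(x)\le y$ is strictly feasible for $y>0$. Lagrange duality, with $\theta=1/(1+\lambda)$, therefore yields
$$
\sup\{x-H(x):H(x)\le y\}=\inf_{\lambda\ge0}\{\lambda y+D_{1+1/(1+\lambda)}\}=\varphi(y).\tag{6}
$$

Given $y>0$, choose $0<\delta<\min\{y,c/4\}$ with $\varphi(y-\delta)>\varphi(y)-c/2$. By (6), some $x$ satisfies $H(x)\le y-\delta$ and $x-H(x)>\varphi(y)-c/2$. Put $z=H(x)+\delta\le y$. Then (6) gives $\varphi(z)>\varphi(y)-c$. On $\{\log\Lambda\ge kx\}$,
$$
\pi\le\mathbb P_0(\log\Lambda\ge kx)\le e^{-k(x+H(x))}\le q(z),
$$
because $x+H(x)>\varphi(z)-c/2+2z-2\delta$. As $H(x)<z$, this $z$ satisfies (c).

Finally, take a finite grid containing $0$ such that rounding any point of $\mathcal R$ down to the grid lowers $\varphi$ by at most $c$. Apply the construction to each positive grid point. $\square$

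### 5.4. Proof of main results

**Proof of Theorem 3.1.** Let $k=\lfloor(1-\varepsilon)\Delta^*\rfloor$ and $k'=(1-\varepsilon/2)\Delta^*$. As in Lai [20], there is $\tau$ with $\mathbb P_\infty(T\ge\tau)>0$ and
$$
\mathbb P_\infty(T<\tau+k\mid T\ge\tau)\le k/\gamma.
$$
Indeed, otherwise $\mathbb P_\infty(T>jk)<(1-k/\gamma)^j$ for all $j\ge1$, which forces $\mathbb E_\infty T<\gamma$.

Let $\phi$ be the conditional probability of $\{T<\tau+k\}$, given $\{T\ge\tau\}$ and the data at times $\tau,\dots,\tau+k-1$. Then $0\le\phi\le1$ and $\mathbb E_0\phi\le k/\gamma$. It suffices to show $\min_{I\in\mathcal I}\mathbb E_I\phi\to0$. Let $\Lambda_n$ be the likelihood ratio of stream $n$ on this window.

*Truncation.* Put $h=\sqrt{k\log\log N}$. By (A2), $h=o(k)$ and $e^{-h}\log N\to0$. Define
$$
x_n(y)=\varphi_n(k,y)+y=\inf_{1<\alpha\le2}\Big\{kD_{n,\alpha}+\frac y{\alpha-1}\Big\}.
$$
Markov's inequality for $\Lambda_n^{\alpha-1}$ gives $\mathbb P_1(\log\Lambda_n>x_n(y))\le e^{-y}$. Let $Y_n$ be the least $y\in\{0,h,2h,\dots\}$ with $\log\Lambda_n\le x_n(y+2h)$. For positive grid points $y$ we have $\mathbb P_1(Y_n\ge y)\le e^{-y-h}$. Hence, for large $N$,
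$$
\mathbb P_1(Y_n>\log N)\le e^{-h}/N,\qquad\mathbb E_1[e^{Y_n};\,0<Y_n\le\log N]\le e^{-h}\log N\le1.
$$
For $\omega=(I,\ell)$, let $G_\omega$ be the event that $(Y_n\mathbf 1\{n\in I\})_n$ is affordable. A union bound over $V$, Markov's inequality and (3) give
$$
\mathbb P_I(G_\omega^c)\le e^{-h}+\sum_{\emptyset\ne V\subseteq I}e^{-\ell(V)}(e^{-h}\log N)^{|V|}\le e^{-h}(1+\log N)\to0,\tag{7}
$$
uniformly in $\omega$.

*Second moment.* For each grid point $y$,
$$
\mathbb E_0[\Lambda_n^2;Y_n=y]=\mathbb E_1[\Lambda_n;Y_n=y]\le e^{x_n(y+2h)-y}\le e^{\varphi_n(k,y)+o(k)}.
$$
The error is uniform in $n$ and $y$, since concavity gives
$$
\varphi_n(k,y+2h)-\varphi_n(k,y)\le k\{\varphi_n(2h/k)-\varphi_n(0)\}=o(k).
$$

Fix $\omega,\omega'$ and put $U=I\cap I'$. On $G_\omega\cap G_{\omega'}$, the restriction of $Y$ to $U$ is affordable for both. It takes at most $(1+\log N)^{|U|}=e^{o(k)|U|}$ such values. Write $\Lambda_I=\prod_{n\in I}\Lambda_n$. Keeping only this constraint, integrating out the streams outside $U$, and using (2), we obtain
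$$
\mathbb E_0[\Lambda_I\Lambda_{I'};G_\omega\cap G_{\omega'}]\le e^{o(k)|U|}K_k(\omega,\omega')\le e^{-ck|U|}K_{k'}(\omega,\omega')
$$
for a constant $c>0$ and large $N$. The bound equals $1$ when $U=\emptyset$.

Since $k'<\Delta^*$, some $\Pi$ has $\mathbb EK_{k'}<\gamma$. The variable $Z=\sum_\omega\Pi(\omega)\Lambda_I\mathbf 1_{G_\omega}$ then satisfies $\mathbb E_0Z^2\le1+e^{-ck}\gamma$. By (7) and the Cauchy–Schwarz inequality,
$$
\sum_\omega\Pi(\omega)\mathbb E_I\phi\le o(1)+\mathbb E_0[\phi Z]\le o(1)+\big(k/\gamma+ke^{-ck}\big)^{1/2}\to0.\qquad\square
$$

**Proof of Theorem 3.2.** Put
$$
k'=(1+\varepsilon/3)\Delta^*,\qquad k=\lceil(1+2\varepsilon/3)\Delta^*\rceil,\qquad c=\varepsilon\underline D/36.
$$
Throughout, $N$ is large. Then $\gamma\ge2$ and $(k-k')\underline D\ge6ck$.

By (A2), there is a fixed interval that contains $[0,(\log N)/k]$ and on which every $\varphi_n$ is bounded. Lemma 5.5 supplies level sets $\mathcal Z_n$ and cutoffs $q_n(z)$. By (A1), the levels are bounded and $|\mathcal Z_n|\le J$ for a constant $J$.

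A *pattern* is a pair $v=(U,z)$ with $U\subseteq\{1,\dots,N\}$ and $z\in\prod_{n\in U}\mathcal Z_n$. It is *observed* if $\pi_n\le q_n(z_n)$ for all $n\in U$. For $\omega=(I,\ell)$, write $v\in\omega$ if $U\subseteq I$ and the vector $kz$, extended by zeros, is affordable. Define
$$
p(v)=\prod_{n\in U}e^{-kz_n},\qquad W(v)=\prod_{n\in U}e^{k(\varphi_n(z_n)-4c)},\qquad a(v)=\frac{W(v)}{p(v)}.
$$
Each of the $|U|$ factors of $a(v)$ lies in $[1,e^{Ck}]$ for a constant $C\ge c$.

*Step 1: The weights.* For a distribution $\Pi$ on budgeted sets, put $m(v)=\Pi\{\omega:v\in\omega\}$ and
$$
\mathcal E=\sum_vm(v)^2W(v)=\mathbb E\sum_{v:\,v\in\omega,\ v\in\omega'}W(v).
$$
Take $y\in\mathcal Y(\omega)\cap\mathcal Y(\omega')$ and round each $y_n/k$ down by Lemma 5.5(a). This gives a pattern $v$ on $I\cap I'$ that belongs to both $\omega$ and $\omega'$. By (2),
$$
\log W(v)\ge\sum_{n\in I\cap I'}\{\varphi_n(k,y_n)-6ck\}\ge\sum_{n\in I\cap I'}\varphi_n(k',y_n).
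$$
Hence $\mathcal E\ge M_{k'}\ge\gamma$ for every $\Pi$.

The possible vectors $m$ form a polytope. Fix a $\Pi$ that minimizes $\mathcal E$. As for equilibrium measures in potential theory, perturbing $\Pi$ toward any $\omega$ shows that $\sum_{v\in\omega}m(v)W(v)\ge\mathcal E$. The empty pattern contributes $1\le\mathcal E/2$. With $g(v)=m(v)a(v)/\mathcal E$, we obtain
$$
\sum_{v\in\omega,\ v\text{ nonempty}}g(v)p(v)\ge\frac12\qquad\text{for every budgeted set }\omega.\tag{8}
$$
For $U\ne\emptyset$, define
$$
f_U=e^{ck|U|}\sum_{z}g(U,z)\,\mathbf 1\{(U,z)\text{ is observed}\}.\tag{9}
$$

*Step 2: False alarms.* Under the null, $v$ is observed with probability at most
$$
\prod_{n\in U}q_n(z_n)=e^{-3ck|U|}\,p(v)^2/W(v).
$$
The sum in (9) has at most $J^{|U|}$ terms. By the Cauchy–Schwarz inequality,
$$
\sum_{U\neq\emptyset}(5R^2)^{|U|}\mathbb E_0f_U^2\le\sum_{v\text{ nonempty}}(5R^2Je^{-ck})^{|U|}\frac{m(v)^2W(v)}{\mathcal E^2}\le\frac{e^{-ck/2}}\gamma.
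$$
Corollary 5.4 and a union bound give the false-alarm claim with $c_0=c/2$. In particular $\mathbb P_\infty(T_{\mathrm{HOC}}\le t)\le t/(2\gamma)$, and integration gives $\mathbb E_\infty T_{\mathrm{HOC}}\ge\gamma$.

*Step 3: From all budgets to typical outcomes.* Fix $I\in\mathcal I$. All bounds below are uniform in $I$. Let $\mathcal V$ consist of the patterns $v=(U,z)$ with $\emptyset\ne U\subseteq I$ and $g(v)>0$. Form a ground set with two kinds of elements:

- a pair $(n,z)$ of weight $e^{-kz}$, for each $n\in I$ and $z\in\mathcal Z_n\setminus\{0\}$;
- a tag $v^*$ of weight $\min\{1,2g(v)\}$, for each $v\in\mathcal V$.

Let $\mathcal H$ consist of the edges
$$
e(v)=\{(n,z_n):n\in U,\ z_n>0\}\cup\{v^*\},\qquad v\in\mathcal V.
$$
We claim that $\mathcal H$ is not small.

Suppose $\mathcal U$ is a cover of weight at most $1/2$. Discard the members that lie in no edge. Replace any member containing $v^*$ by $e(v)$ if $2g(v)<1$, and by $e(v)\setminus\{v^*\}$ otherwise. Since $v^*$ belongs to only one edge, the result is still a cover, and its weight has not increased.

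Each untagged member has the form $\{(n,z_n):n\in V\}$. Here $V\ne\emptyset$, because the empty set has weight one. Define $e^{-\ell(V)}$ as twice the largest weight of an untagged member with stream set $V$, and as zero if there is none. Then (3) holds, so $\omega=(I,\ell)$ is a budgeted set.

Let $v\in\mathcal V$ satisfy $v\in\omega$. If $e(v)$ contained an untagged member, with stream set $V$ and weight $w>0$, affordability would give
$$
w=e^{-k\sum_{n\in V}z_n}\ge e^{-\ell(V)}\ge2w,
$$
which is impossible. So $e(v)$ itself belongs to the cover, with weight $2g(v)p(v)$. By (8), these members have total weight at least one. This contradiction proves the claim.

Put $\Gamma=2C_0k\log(N+1)$, so that $\Gamma=e^{o(k)}$ by (A2). Select the elements independently, each with probability $\Gamma$ times its weight, capped at one. By Corollary 5.2, the selection contains an edge with probability at least $1-2^{-k}$.

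For $n\in I$, let $Y_n$ be the largest $z$ for which $(n,z)$ is selected, or $0$ if there is none. Put
$$
S=\sum_{v=(U,z)\in\mathcal V}g(v)\,\mathbf 1\{z_n\le Y_n\text{ for all }n\in U\}.
$$
Given the selected pairs, a union bound over the tags shows that an edge is present with probability at most $\min\{1,2\Gamma S\}$. Therefore
$$
\mathbb P\big(S\ge1/(4\Gamma)\big)\ge1-2^{1-k}.\tag{10}
$$

*Step 4: Return to the P-values.* Step 3 treats level $0$ as certain. In fact an affected stream misses it with probability up to $\delta=\max_n\mathbb P_1(\pi_n>q_n(0))$, and $\delta\to0$ by Lemma 5.5(b). Let $A$ contain each $n\in I$ independently with probability $1-\delta$, independently of $Y$.

For $z\in\mathcal Z_n\setminus\{0\}$, Lemma 5.5(c) gives
$$
\mathbb P(Y_n\ge z)\le J\Gamma e^{-kz}\le\mathbb P_1(\pi_n\le q_n(z)).
$$
The events $\{\pi_n\le q_n(z)\}$ are nested in $z$, and the streams are independent. We can therefore couple $(Y,A)$ with P-values of law $\mathbb P_I$ so that
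$$
\pi_n\le q_n(Y_n)\qquad\text{for all }n\in A.\tag{11}
$$

Consider $\omega'=(I',\ell')$ in the support of $\Pi$, with $U'=I\cap I'\ne\emptyset$. There are at most $(J+1)^{|U'|}$ patterns $(U,z)\in\omega'$ with $U\subseteq I$ and $z\le Y$ on $U$. Let $v'$ maximize $a$ among them. We may take $v'$ to have stream set $U'$, since adding a stream at level $0$ preserves both conditions and does not decrease $a$. Expanding $m(v)$ in the definition of $S$ gives
$$
S\le S':=\frac1{\mathcal E}\sum_{\omega':\,U'\ne\emptyset}\Pi(\omega')(J+1)^{|U'|}a(v').
$$

Put $\kappa=c/(4C)\le1/4$, and call $\omega'$ *good* if $|U'\setminus A|\le\kappa|U'|$. Given $Y$, each $\omega'$ fails to be good with probability at most $\delta/\kappa$. By Markov's inequality, the good terms contribute at least $S'/2$ with probability at least $1-2\delta/\kappa$.

For good $\omega'$, let $v''$ be the restriction of $v'$ to $U'\cap A$. It is nonempty and belongs to $\omega'$, and it is observed by (11). Also,
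$$
e^{ck|U'\cap A|}a(v'')\ge e^{ck|U'|/2-C\kappa k|U'|}a(v')=e^{ck|U'|/4}a(v').
$$
Expand $m(v)$ in (9) and keep only the term $v''$ for each good $\omega'$. Together with (10), this shows that
$$
\sum_{\emptyset\neq U\subseteq I}f_U\ge\frac{e^{ck/4}}{2(J+1)}S'\ge\frac{e^{ck/4}}{8(J+1)\Gamma}\ge k
$$
with probability at least $1-2^{1-k}-2\delta/\kappa$.

By Corollary 5.4 with $x=k$, we have $\mathbb P_{\tau,I}(\mathrm{HOC}_t<1)=o(1)$, uniformly in $\tau$, $I$ and $t\ge\tau+k$. The statistics at times $\tau-1+j(k+1)$, $j\ge1$, are independent of each other and of $\mathcal F_{\tau-1}$. So the delay is at most $k+1$ with conditional probability $1-o(1)$, and its conditional mean is at most $(1+o(1))(k+1)$. Both bounds are below $(1+\varepsilon)\Delta^*$ for large $N$. $\square$

## 6. Conclusions and open challenges

Under (A1) and (A2), one formula gives the first-order minimax delay for every family of affected sets. A second moment truncated by Bonferroni bounds always yields the correct lower bound, and a count of configurations of small P-values attains it. Several questions remain.

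*Short delays.* Our distributions do not vary with $N$, and (A2) excludes bounded delays. In particular, we do not treat the calibration $\mu=\sqrt{2r\log N}$ of [14], or dense changes of vanishing magnitude.

*Computation.* Evaluating (4) and the weights (9) may take exponential time. It is open which families admit an efficient procedure with the same delay.

*Unknown distributions and dependence.* The weights use the post-change distributions. Lemma 5.3 and Theorem 5.1 both use independence across streams. Relaxing these assumptions would require further arguments.

## Appendix: Proofs for Section 4

**Proof of Proposition 4.1.** Taking $y=0$ gives $K_k\ge e^{kD_1|I\cap I'|}$, so $\Delta^*\le t^*/D_1$.

For the converse, fix $\varepsilon\in(0,1/3)$ and $\alpha\in(1,2)$ with $D_\alpha<\infty$. Put
$$
s=\max_{I\in\mathcal I}|I|,\qquad L=\varepsilon\lambda_\alpha^{-1}\log\gamma,\qquad u=\log(1+s/L)=o(t^*).
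$$
The choice $\ell(V)=L+u|V|$ is a budget, because $e^{-L}(1+e^{-u})^s\le1$. For $k=(1-3\varepsilon)t^*/D_\alpha$ and large $N$, it gives
$$
K_k\le\gamma^\varepsilon e^{(kD_\alpha+\lambda_\alpha u)|I\cap I'|}\le\gamma^\varepsilon e^{(1-2\varepsilon)t^*|I\cap I'|}.
$$
Use the distribution that defines $t^*$. Jensen's inequality yields $M_k\le\gamma^{1-\varepsilon}$, so $\Delta^*\ge k$. Now let $\varepsilon\downarrow0$ and $\alpha\downarrow1$. $\square$

**Proof of Theorem 4.2.** We prove $\Delta^*\sim c^*\log N$. Then (A2) holds and Corollary 3.3 applies. The argument is written for (b). It also proves (a), with $N_2=s_2=1$, $a_2=b_2=0$, $a_1=1$, $b_1=1-\beta$, and $d$ restricted to $1$. Put $r_d=x_d-2y_d$, so that
$$
c_d=\sup_{1<\alpha\le2}(r_d-\lambda_\alpha y_d)/D_\alpha.
$$

*Lower bound.* Fix $0<c<c'<c^*$ and let $k=c\log N$. For each $d$, choose $\alpha_d$ with
$$
c'D_{\alpha_d}+\lambda_{\alpha_d}y_d\le r_d.
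$$
Since $r_d\le1$, we have $\lambda_{\alpha_d}\le\bar\lambda:=\sup_d1/y_d<\infty$. Put $L=(\log\gamma)/(2\bar\lambda)$, which is less than $s_1$ for large $N$. For a set $V$ meeting $g$ groups, let
$$
\ell(V)=L+g\log(s_1/L)+|V|\log(2s_2).
$$
This is a budget, since the sum in (3) is at most $e^{-L}\{1+(\sqrt e-1)L/s_1\}^{s_1}\le1$. Write
$$
u_d=\log(s_1/L)+d\log(2s_2)=d(y_d+o(1))\log N.
$$
Here and in the rest of the lower bound, $o(1)$ is uniform in $d$.

Suppose $I\cap I'$ meets its groups in sets $U_i$ of sizes $d_i$, and let $y$ be affordable for both budgeted sets. Apply the budget to the support of $y$ within those groups where $\sum_{n\in U_i}y_n>u_{d_i}$. This gives
$$
\sum_i\Big(\sum_{n\in U_i}y_n-u_{d_i}\Big)_+\le L.
$$
Using the order $\alpha_{d_i}$ in group $i$, we obtain
$$
K_k\le\sqrt\gamma\,\prod_iw_{d_i},\qquad w_d=\exp\{dkD_{\alpha_d}+\lambda_{\alpha_d}u_d\}.
$$
A uniformly chosen $I$ contains a given set $U$ meeting $g$ groups with probability at most $(s_1/N_1)^g(s_2/N_2)^{|U|}$. Summing over the possible intersections gives
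$$
M_k\le\sqrt\gamma\,\exp\Big\{\sum_{d}\frac{s_1^2}{N_1}\Big(\frac{s_2^2}{N_2}\Big)^dw_d\Big\}\le\sqrt\gamma\,\exp\Big\{\sum_{d}N^{\zeta-d\{(c'-c)D_1+o(1)\}}\Big\}.
$$
The last sum is $o(\log\gamma)$. Hence $M_k<\gamma$ and $\Delta^*\ge c\log N$.

*Upper bound.* Fix $d$ and $c>c_d$, and let $k=c\log N$. Then $\varphi(c,y_d)\ge r_d+(c-c_d)D_1$. By continuity, some $y\in(0,y_d)$ satisfies $\varphi(c,y)>r_d$.

Put $u=y\log N$ and $j=\lceil\log\gamma\rceil$. Let $\mathcal P$ consist of the sets with $d$ streams in each of $j$ groups. Each $I\in\mathcal I$ contains $n_*=\binom{s_1}j\binom{s_2}d^j$ members of $\mathcal P$, and
$$
\frac{n_*^2}{|\mathcal P|}\ge\Big(\frac{s_1^2}{ejN_1}\Big)^j\Big(\frac{s_2^2}{d^2N_2}\Big)^{jd}=N^{-jd(r_d+o(1))}.
$$

Fix any $\omega=(I,\ell)$, and choose $U\in\mathcal P$ uniformly inside $I$. A nonempty set $V$ meeting $g$ groups can lie in $U$ only if $g\ge|V|/d$. In that case
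$$
\mathbb P(V\subseteq U)\le(j/s_1)^g(d/s_2)^{|V|}\le N^{-(y_d+o(1))|V|}\le\tfrac12e^{-u|V|}.
$$
If $u\mathbf 1_U$ is not affordable, then $U$ contains some $V$ with $u|V|>\ell(V)$. By (3), this has probability at most $1/2$. So $u\mathbf 1_U\in\mathcal Y(\omega)$ for at least $n_*/2$ sets $U\in\mathcal P$.

Let $\nu(\omega,\omega')$ count the $U\in\mathcal P$ for which $u\mathbf 1_U$ is affordable for both. For any $\Pi$, the Cauchy–Schwarz inequality gives $\mathbb E\nu\ge n_*^2/(4|\mathcal P|)$. If $\nu\ge1$, use one such vector in the definition of $K_k$. Each remaining stream of $I\cap I'$ contributes a factor $e^{kD_1}\ge2$, and $\nu\le2^{|I\cap I'|}$. Hence $K_k\ge(e^{\varphi(k,u)}/2)^{jd}\,\nu$, and
$$
M_k\ge\tfrac14N^{jd\{\varphi(c,y)-r_d+o(1)\}}\ge\gamma
$$
for large $N$. Thus $\Delta^*\le c\log N$. Taking the infimum over $c>c_d$ and over $d$ completes the proof. $\square$
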